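\documentclass[11pt,letterpaper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}_p}
\newcommand{\eps}{\epsilon_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tod}{\overset{\mathcal{L}}{\to}}
\newcommand{\step}[1]{\par\medskip\noindent$\blacksquare$ \textbf{#1}}
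\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}

\title{\bf Likelihood Inference for Multilayer Latent Space Networks:\\ A Short Proof for Nearly Linearly Many Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multilayer latent space model, $m$ networks on the same $n$ vertices share a latent subspace, and each has its own interaction matrix and degree effects. Xie and Huang proved sharp rates and asymptotic normality for the maximum likelihood estimator, with an explicit bias for the interaction matrices, for $m$ up to roughly $n^{1/12}$ or $n^{1/13}$. We give a short, self-contained proof of these theorems, and of their theorem on a one-step estimator, under the single weaker condition $m(\log n)^3/n\to0$. Moving the badly estimated vertices toward the truth shows directly that the constrained maximizer is uniformly consistent and stationary. One Euclidean linearization, substituted into the score equation of a vertex, gives the vertex-level limits. The Efron--Stein inequality reduces the bias to the calculation of an expectation. The inverse information enters the error bounds only through its operator norm.
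\end{abstract}

\section{Introduction}
\label{sec:intro}

When several networks are recorded on the same vertices, one would like to combine them to locate the vertices in a latent space, without assuming that a vertex is equally active in all of them. Let $A_{ij}^{(t)}$ be the edge between vertices $i,j\in[n]$ in layer $t\in[m]$. In the model considered here, the edges with $i<j$ are independent, with densities $p_A(\cdot;\theta_{ij}^{(t)})$ and
\begin{equation}
\label{eq:model}
\theta_{ij}^{(t)}=\alpha_i^{(t)}+\alpha_j^{(t)}+x_i\T R^{(t)}x_j .
\end{equation}
The positions $x_i\in\R^d$ are common to the layers, while the symmetric interaction matrices $R^{(t)}$ and the degree effects $\alpha_i^{(t)}$ vary freely. The model descends from those of \citet{hoff2002}, \citet{ma2020} and \citet{zhang2020}.

\citet{xie2026} established its likelihood theory. They showed that the maximum likelihood estimator (MLE) recovers every position at the rate $\{(\log n)/(mn)\}^{1/2}$, and that the estimated parameters of a vertex are asymptotically normal with the oracle variance, if $m^{12}(\log n)^4/n\to0$. They showed that the estimated interaction matrices are asymptotically normal around an explicit bias if $m^{13}(\log n)^9/n\to0$. They asked whether these conditions can be relaxed, and conjectured that $m$ must grow slowly. Their proof differentiates a generalized Cayley transform four times and establishes local strong concavity. It then bounds the matrix infinity norm of the inverse of an averaged Hessian, identifies the MLE with an auxiliary minimizer of the score, and controls the second-order terms by decoupling them case by case.

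This article proves the same conclusions without those steps, assuming only $m(\log n)^3/n\to0$. The proof has three parts. First, we compare the MLE with the point obtained by moving all badly estimated vertices a fraction $\tau$ of the way to the truth. This raises the likelihood and creates a margin of order $\tau$ in the boundedness constraints, whereas restoring the normalization costs only $O(\tau/\sqrt n)$. So no vertex is badly estimated, and the full gradient vanishes. Second, we linearize the MLE in a Euclidean norm. The score of one vertex depends weakly on the other parameters in that norm, so this coarse linearization yields an accurate expansion at every vertex. Third, for the interaction matrices we expand a single scalar score equation to second order and show that the quadratic term concentrates around its mean.

Several earlier ideas are used. From \citet{xie2026} we take the statements, the bias formula, the orthogonality calculation behind Proposition~\ref{prop:geometry}(ii), and the standard likelihood comparison that starts the consistency proof. Our coordinates are the usual affine chart of the Grassmannian \citep{absil2008}, which amounts to their transform without its normalizing factor. \citet{chenli2022} use row-wise likelihood equations to turn a Frobenius-consistent estimator into a new, entrywise consistent one. We apply that principle to the constrained MLE itself, through a perturbation that recalls the truncation method for variational inequalities \citep{kinderlehrer1980}. Separating the edges at one vertex from the rest is the leave-one-out idea \citep{abbe2020}. \citet{huanggu2026} carry it through an entire algorithm; we need it only for a linear statistic, as \citet{xie2026} do for some of their remainders. The bias calculation follows the pattern of \citet{cox1968}, which \citet{fernandez2016} and \citet{chen2021} extended to models with many fixed effects.

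The closest other limit theorems are those of \citet{li2023} and \citet{tian2026} for one layer. Like \citet{wang2022} for factor models, they add a Lagrange-type penalty and expand the estimator through the inverse of the adjusted Hessian. \citet{liu2026} treat many layers, with a different estimator and with degree effects of fixed rank.

Section~\ref{sec:model} lists the assumptions, Section~\ref{sec:geometry} introduces the norm in which we work, Section~\ref{sec:results} states the theorems, and Section~\ref{sec:discussion} discusses what remains open. Complete proofs follow in the Supplementary Material. Apart from textbook facts, they use only the three general inequalities stated in Section~\ref{sec:technical}.

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_\F$ for the Frobenius norm, $\|\cdot\|_{2\to\infty}$ for the largest Euclidean norm of a row, and $\|\cdot\|_\infty$ for the largest absolute coordinate of a vector. The dimension $d$ is fixed, $n$ is large, and $m\le n$. Positive constants $c,C$ do not depend on $m$ or $n$. The notation $Y=\Ot(a_n)$ means that for each $\kappa>0$ there is a $K$ such that $\mathbb P(\|Y\|_2>Ka_n)\le Kn^{-\kappa}$ for all large $n$. An event holds with high probability (w.h.p.) if it fails with probability $O(n^{-\kappa})$ for each $\kappa$. Our constants are uniform over layers, vertices, edges and deterministic directions, so a union bound allows maxima over polynomially many of these. We put
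\[
\eps:=\{(\log n)/n\}^{1/2},\qquad r_n:=\eps\sqrt m\log n=\{m(\log n)^3/n\}^{1/2}.
\]

\section{The multilayer latent space model}
\label{sec:model}

Let $X=[x_1,\dots,x_n]\T$. Collect all $\alpha_i^{(t)}$, all $\vech(R^{(t)})$ and the entries of $X$ in a vector $\psi\in\R^p$, and let $z_i=(\alpha_i^{(1)},\dots,\alpha_i^{(m)},x_i)\in\R^{m+d}$ be the block of vertex $i$. A subscript $0$ marks true values. Edges are indexed by $e\in\cE=\{(t,i,j):t\in[m],\,i<j\}$, and $e\ni i$ means that $i$ is an endpoint of $e$. With $\ell(\theta;x)=\log p_A(x;\theta)$, the log-likelihood is
\[
\cL(\psi)=\sum_{t=1}^m\cL_t(\psi),\qquad \cL_t(\psi)=\sum_{i<j}\ell(\theta_{ij}^{(t)};A_{ij}^{(t)}).
\]

The positions are normalized by $X\T\one=0$ and $X\T X=nI_d$. For a general $\psi$, put $\bar x=X\T\one/n$ and $N=(X\T X/n-\bar x\bar x\T)^{1/2}$. When $N$ is invertible, the map
\begin{equation}
\label{eq:normalize}
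\mathscr N:\quad x_i\mapsto N^{-1}(x_i-\bar x),\quad R^{(t)}\mapsto NR^{(t)}N,\quad \alpha_i^{(t)}\mapsto\alpha_i^{(t)}+\bar x\T R^{(t)}(x_i-\bar x/2)
\end{equation}
normalizes $\psi$ and preserves every $\theta_e$. The following assumptions are those of \citet{xie2026}. The third is needed only for the interaction matrices.

\begin{assumption}[Edge distributions]
\label{ass:edge}
The densities have a common support, and $\ell(\cdot;x)$ is of class $C^3$ for each $x$ in it. For each $b>0$ there are positive constants with $\kappa_1(b)\le-\ell''\le\kappa_2(b)$ and $|\ell'''|\le\kappa_3(b)$ for all such $x$ and all $|\theta|\le b$. Moreover, $\E_\theta\{\ell'(\theta;A)^2\}=-\E_\theta\ell''(\theta;A)$.
\end{assumption}

\begin{assumption}[True parameters]
\label{ass:true}
The matrix $X_0$ is normalized, $\|x_{0i}\|_2\le C_1$ and $|\alpha_{0i}^{(t)}|\le C_1$. The absolute eigenvalues of each $R_0^{(t)}$ lie between positive constants $c_2$ and $C_2$. The scores $\xi_e:=\ell'(\theta_{0e};A_e)$ satisfy $\E\xi_e=0$ and $\E\exp(|\xi_e|/\sigma)\le2$ for a constant $\sigma$.
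\end{assumption}

\begin{assumption}[Fourth derivative]
\label{ass:fourth}
Each $\ell(\cdot;x)$ is of class $C^4$, and $|\ell''''|\le\kappa_4(b)$ for all $x$ in the support and all $|\theta|\le b$.
\end{assumption}

\section{Edge norm and intrinsic geometry}
\label{sec:geometry}

The edge $e=(t,i,j)$ uses only the coordinates $\alpha_i^{(t)},\alpha_j^{(t)},\vech(R^{(t)}),x_i,x_j$. Write a vector $h\in\R^p$ as $h=(a,S,V)$, in parallel with $\psi=(\alpha,R,X)$, and let $|h|_e$ be the Euclidean norm of the coordinates of $h$ used by $e$. The \emph{edge norm} is given by
\[
\|h\|_\sharp^2:=\sum_{e\in\cE}|h|_e^2=(n-1)\sum_t\|a^{(t)}\|_2^2+\binom n2\sum_t\|\vech(S^{(t)})\|_2^2+m(n-1)\|V\|_\F^2 .
\]
Its dual is $\|v\|_\flat=\sup\{v\T h:\|h\|_\sharp\le1\}$. For a matrix $Z$ we set $\|Z\|_\flat=\sup\{g\T Zh:\|g\|_\sharp,\|h\|_\sharp\le1\}$.

Let $\ell_e''$ and $\ell_e'''$ be the derivatives of $\ell(\cdot;A_e)$ at $\theta_{0e}$. Put $w_e=\E\xi_e^2=-\E\ell_e''\in[c,C]$, $u_e=\nabla\theta_e(\psi_0)$ and $H_e=\nabla^2\theta_e(\psi_0)$. Every coordinate is used by at least $n-1$ edges, and $\psi_0$ has bounded coordinates, so
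\begin{equation}
\label{eq:norms}
\|h\|_\infty\le\max_e|h|_e\le\frac{\|h\|_\sharp}{\sqrt{n-1}},\qquad \|h\|_\sharp\le C\sqrt m\,n\|h\|_\infty,\qquad |u_e\T h|\le C|h|_e .
\end{equation}
The score is $\nabla\cL(\psi_0)=\sum_e\xi_eu_e$, and its covariance is the Fisher information $G=\sum_ew_eu_eu_e\T$. We restrict $G$ to two kinds of subspaces. One is the tangent space
\[
\mathbb T=\{(a,S,V):V\T\one=0,\ V\T X_0=0\}.
\]
The other is the coordinate subspace $\mathbb V_i$ of $z_i$, which we identify with $\R^{m+d}$. Let $h^{[i]}$ be the coordinate projection of $h$ on $\mathbb V_i$.

\begin{proposition}
\label{prop:geometry}
Under Assumptions~\ref{ass:edge}--\ref{ass:true}, the following hold for $g,h\in\R^p$ and $i\in[n]$:
\begin{enumerate}[(i),nosep]
\item $|g\T Gh|\le C\|g\|_\sharp\|h\|_\sharp$;
\item $h\T Gh\ge c\|h\|_\sharp^2$ if $h\in\mathbb T$ or $h\in\mathbb V_i$;
\item $|g\T G(h-h^{[i]})|\le Cn^{-1/2}\|g\|_\sharp\|h\|_\sharp$ if $g\in\mathbb V_i$.
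\end{enumerate}
\end{proposition}

Part (iii) is the Neyman orthogonality of a vertex to the other parameters. By part (ii) we may define $\Gamma=U(U\T GU)^{-1}U\T$, where the columns of $U$ are any basis of $\mathbb T$. Then
\begin{equation}
\label{eq:Gamma}
\Gamma Gh=h\ \text{ for }h\in\mathbb T,\qquad \Gamma G\Gamma=\Gamma,\qquad \|\Gamma v\|_\sharp\le C\|v\|_\flat .
\end{equation}
The inequality follows from $c\|\Gamma v\|_\sharp^2\le v\T\Gamma G\Gamma v=v\T\Gamma v\le\|v\|_\flat\|\Gamma v\|_\sharp$. It is the only bound on $\Gamma$ that we need.

\section{Limit theory for the likelihood estimators}
\label{sec:results}

Fix any constant $M>\max(4C_1,\sqrt d\,C_2)$. The MLE is any maximizer of $\cL$ over
\[
\Psi=\big\{\psi:\ |\alpha_i^{(t)}|\le M,\ \|R^{(t)}\|_\F\le M,\ \|x_i\|_2\le M/4\text{ for all }i,t;\ \ X\T\one=0,\ X\T X=nI_d\big\}.
\]
Both $\Psi$ and $\cL$ are invariant under $(X,R^{(t)})\mapsto(XW,W\T R^{(t)}W)$ for orthogonal $W$. Throughout, $\wh\psi$ denotes the MLE after the rotation that makes $X_0\T\wh X$ symmetric and positive semidefinite. This matrix is invertible w.h.p.\ by Proposition~\ref{prop:consistency}, and the rotation is then unique and equal to the matrix $W_{\wh X}$ of \citet{xie2026}. Theorems~\ref{thm:rate}--\ref{thm:onestep} contain their Theorems 4.1--4.4, respectively.

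\subsection{Vertex-level estimators}

\begin{theorem}
\label{thm:rate}
Suppose Assumptions~\ref{ass:edge}--\ref{ass:true} hold and $m(\log n)^3/n\to0$. Then
\[
\|\wh X-X_0\|_\F=\Ot(1),\qquad \|\wh X-X_0\|_{2\to\infty}=\Ot\bigg(\sqrt{\frac{\log n}{mn}}\bigg).
\]
\end{theorem}

Let $G_i$ be the $(z_i,z_i)$ block of $G$, and let $\Lambda_n=\diag\{n^{-1/2}I_m,(mn)^{-1/2}I_d\}$. Put $\Sigma_{z_i}=\Lambda_nG_i\Lambda_n$, and let $\Sigma_{x_i}$ be the lower right $d\times d$ block of $\Sigma_{z_i}^{-1}$.

\begin{theorem}
\label{thm:vertex}
Suppose Assumptions~\ref{ass:edge}--\ref{ass:true} hold and $m(\log n)^3/n\to0$.
\begin{enumerate}[(i)]
\item If $\bg_1,\dots,\bg_n\in\R^{m+d}$ are deterministic, $\sum_i\|\bg_i\|_2^2\ge1$ and $\sum_i\|\bg_i\|_2=O(1)$, then
\[
\frac{\sum_i\bg_i\T\Lambda_n^{-1}(\wh z_i-z_{0i})}{(\sum_i\bg_i\T\Sigma_{z_i}^{-1}\bg_i)^{1/2}}\tod\mathrm N(0,1).
\]
\item If $F$ is a deterministic symmetric $n\times n$ matrix with columns $F_i$, and $\|FX_0\|_\F=1$ and $\sum_{i,j}|F_{ij}|=O(1)$, then
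\[
\frac{\sqrt{mn}\,\langle F,\wh X\wh X\T-X_0X_0\T\rangle_\F}{(4\sum_iF_i\T X_0\Sigma_{x_i}X_0\T F_i)^{1/2}}\tod\mathrm N(0,1).
\]
\end{enumerate}
\end{theorem}

Part (i) includes unit vectors $\bg_i$ on a fixed set of vertices, with no restriction on their $\ell_1$-norms.

\subsection{Interaction matrices}

Let $\mathscr P_t$ be the matrix with $\mathscr P_t\psi=\vech(R^{(t)})$, and let $T$ be the sum over $i$ of the $(x_i,x_i)$ blocks of $\Gamma$. Define
\begin{align*}
\beta_e&=\big\{\E(\xi_e\ell_e'')+\tfrac12\E\ell_e'''\big\}\,u_e\T\Gamma u_e-\tfrac12w_e\tr(H_e\Gamma),\\
b_n^{(t)}&=n\mathscr P_t\Gamma\sum_{e\in\cE}\beta_eu_e+\tfrac12\vech\big(TR_0^{(t)}+R_0^{(t)}T\big).
\end{align*}

\begin{theorem}
\label{thm:R}
Suppose Assumptions~\ref{ass:edge}--\ref{ass:fourth} hold and $m(\log n)^3/n\to0$. Let $\mathcal T$ be a fixed finite set of layers, and let $(\mathbf C_t)_{t\in\mathcal T}$ be fixed $d'\times d(d+1)/2$ matrices with $\sum_t\mathbf C_t\mathbf C_t\T$ nonsingular. Put $\mathscr P=\sum_{t\in\mathcal T}\mathbf C_t\mathscr P_t$. Then the eigenvalues of $\Upsilon:=n^2\mathscr P\Gamma\mathscr P\T$ stay bounded away from $0$ and $\infty$, and
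\[
\Upsilon^{-1/2}\sum_{t\in\mathcal T}\mathbf C_t\big\{n\vech(\wh R^{(t)}-R_0^{(t)})-b_n^{(t)}\big\}\tod\mathrm N(0,I_{d'}).
\]
\end{theorem}

In the notation of \citet{xie2026}, $\Gamma=\wt\Lambda_\sharp\Omega(\psi_0)\wt\Lambda_\sharp$ and $T=\mathbf T(\psi_0)/(mn)$. Hence $\Upsilon$ and $b_n^{(t)}$ are exactly their covariance and bias.

\subsection{One-step estimator}

Let $(\wt\alpha^{(t)},\overline R^{(t)},\wt X^{(t)})$ be the MLE computed from layer $t$ alone. Let the columns of $\wt X/\sqrt n$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $\overline P=m^{-1}\sum_t\wt X^{(t)}(\wt X^{(t)})\T$. With $N_t=(\wt X^{(t)})\T\wt X/n$ and $\wt R^{(t)}=N_t\T\overline R^{(t)}N_t$, this gives a preliminary estimator $\wt\psi=(\wt\alpha,\wt R,\wt X)$. Each vertex takes the Newton step
\[
z_i^+=\wt z_i+\wt G_i^{-1}\nabla_{z_i}\cL(\wt\psi),\qquad \wt G_i=-\nabla^2_{z_i}\cL(\wt\psi).
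\]
The one-step estimator $(\wh\alpha^{\rm OS},\wh X^{\rm OS})$ is obtained by subtracting from each $x_i^+$ the average $n^{-1}\sum_jx_j^+$.

\begin{theorem}
\label{thm:onestep}
Suppose Assumptions~\ref{ass:edge}--\ref{ass:true} hold and $m(\log n)^3/n\to0$. For some random orthogonal matrix $W$, both parts of Theorem~\ref{thm:vertex} hold with $(\wh\alpha^{\rm OS},\wh X^{\rm OS}W)$ in place of $(\wh\alpha,\wh X)$.
\end{theorem}

\begin{remark}[Growth conditions]
\citet{xie2026} assume $m^2(\log n)^2/n\to0$ for the one-step estimator. This condition, like their two conditions for the MLE, forces $m\le\sqrt n$ eventually, and so implies ours.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Unrestricted degree effects do not force the number of layers to grow slowly: the limit laws hold for $m=n^{1-\delta}$ with any $\delta\in(0,1)$. The growth condition has a single source. The linearization error has edge norm $\Ot(\sqrt m\log n)$, and it reaches each target through a linear functional of norm about $\eps$. The product is $r_n$. We do not know whether the logarithmic factor can be removed, and we make no claim when $m$ is of order $n$ or larger. We also do not revisit plug-in estimation of the bias and covariances, and sparse layers remain outside the theory.

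\appendix
\bigskip
\begin{center}{\Large Supplementary Material}\end{center}

\noindent Assumptions~\ref{ass:edge}--\ref{ass:true} and $r_n\to0$ are in force throughout. Sections~\ref{sec:prelim}--\ref{sec:vertex} prove Theorems~\ref{thm:rate} and~\ref{thm:vertex}. Sections~\ref{sec:R} and~\ref{sec:onestep}, which are independent of each other, prove Theorems~\ref{thm:R} and~\ref{thm:onestep}. Section~\ref{sec:technical} states the cited inequalities.

\section{Information and noise bounds}
\label{sec:prelim}

\subsection{Proof of Proposition~\ref{prop:geometry}}

\begin{proof}[\bf Proof]
By \eqref{eq:norms}, $|g\T Gh|\le C\sum_e|g|_e|h|_e$, and (i) follows from the Cauchy--Schwarz inequality. If $g\in\mathbb V_i$, only edges $e\ni i$ contribute to this sum. Among the edges that use a given coordinate outside $z_i$, a fraction at most $2/n$ meet $i$. Hence $\sum_{e\ni i}|h-h^{[i]}|_e^2\le(2/n)\|h\|_\sharp^2$, which gives (iii).

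For $h=(a,S,V)\in\mathbb T$, the numbers $u_e\T h$ of layer $t$ are the off-diagonal entries of
\[
\{a^{(t)}\one\T+\one(a^{(t)})\T\}+X_0S^{(t)}X_0\T+VR_0^{(t)}X_0\T+X_0R_0^{(t)}V\T .
\]
The four terms are orthogonal in the Frobenius inner product. The squared norm of their sum is therefore at least $cn(\|a^{(t)}\|_2^2+n\|S^{(t)}\|_\F^2+\|V\|_\F^2)$. The diagonal contributes at most $C(\|a^{(t)}\|_2^2+n\|S^{(t)}\|_\F^2+\|V\|_\F^2)$. Summing over $t$ proves (ii) on $\mathbb T$. For $h=(a_1,\dots,a_m,v)\in\mathbb V_i$, sum instead the inequalities
\[
\sum_{j\ne i}(a_t+v\T R_0^{(t)}x_{0j})^2=na_t^2+n\|R_0^{(t)}v\|_2^2-(a_t+v\T R_0^{(t)}x_{0i})^2\ge cn(a_t^2+\|v\|_2^2).\qedhere
\]
\end{proof}

\subsection{Concentration and Taylor expansion of the score}

Let $\Xi^{(t)}$ be the symmetric matrix of the scores $\xi_e$ of layer $t$, with zero diagonal. The centered Hessian is
\[
Z:=\nabla^2\cL(\psi_0)+G=\sum_eZ_e,\qquad Z_e=(\ell_e''+w_e)u_eu_e\T+\xi_eH_e .
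\]

\begin{lemma}
\label{lem:noise}
\begin{enumerate}[(i)]
\item $\max_t\|\Xi^{(t)}\|_2=\Ot(\sqrt n)$ and $\max_t\|\Xi^{(t)}[\one,X_0]\|_{2\to\infty}=\Ot(n\eps)$.
\item $\|Z\|_\flat=\Ot(\eps)$.
\item If $h$ is a random vector with $\|h\|_\infty=\Ot(\eps)$, then
\[
\nabla\cL(\psi_0+h)=\nabla\cL(\psi_0)-Gh+Zh+\gamma,
\]
where $\|\gamma\|_\flat=\Ot(\sqrt m\log n)$ and $\max_i\|\gamma^{[i]}\|_\flat=\Ot(r_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}[\bf Proof]
(i) Given $\kappa$, take $b=K\log n$ with $K$ so large that $\mathbb P(\max_e|\xi_e|>b)\le n^{-\kappa}$ and $|\E\{\xi_e\one(|\xi_e|\le b)\}|\le1/n$. Outside this exceptional event, truncating the entries at $b$ and recentering them changes $\Xi^{(t)}$ by at most $1$ in spectral norm. Lemma~\ref{lem:BvH} with $\tau=\sqrt n$ gives the first bound. The second follows from \eqref{eq:vector}.

(ii) Let $D$ be the positive diagonal matrix with $\|h\|_\sharp=\|Dh\|_2$. Let $\Pi_e$ be the projection on the coordinates used by $e$, and put $P_e=D^{-2}\Pi_e$. Then $\sum_eP_e=I_p$ and $\|P_e\|_2\le1/(n-1)$. The matrices $Y_e=D^{-1}Z_eD^{-1}=P_e^{1/2}Z_eP_e^{1/2}$ are independent and centered, and
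\[
(\pm Y_e)^q\preceq\|Z_e\|_2^q(n-1)^{1-q}P_e,\qquad\|Z_e\|_2\le C(1+|\xi_e|).
\]
So Lemma~\ref{lem:Bernstein} applies to $\|Z\|_\flat=\|\sum_eY_e\|_2$ with $b$ and $v$ both $O(1/n)$.

(iii) On $\{\|\psi-\psi_0\|_\infty\le1\}$ we have $|\ell'(\theta_e(\psi);A_e)|\le|\xi_e|+C$. The third partial derivatives of $\psi\mapsto\ell(\theta_e(\psi);A_e)$ are therefore bounded there by $C(1+|\xi_e|)$. Taylor's theorem gives $|g\T\gamma|\le C\|h\|_\infty^2\sum_e(1+|\xi_e|)|g|_e$ for every $g$. Each row of each $\Xi^{(t)}$ has squared norm $\Ot(n)$ by (i). Hence, simultaneously for all $g$,
\begin{equation}
\label{eq:CS}
\sum_e(1+|\xi_e|)|g|_e\le\Ot(\sqrt m\,n)\|g\|_\sharp .
\end{equation}
For $g\in\mathbb V_i$ only the edges at $i$ occur, and $\sqrt m\,n$ improves to $\sqrt{mn}$. Multiplying by $\eps^2$ gives the two bounds.
\end{proof}

\section{Consistency and stationarity of the maximum likelihood estimator}
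\label{sec:consistency}

If $X\T X=nI_d$ and $B=X_0\T X/n$ is symmetric and positive semidefinite, then $B\preceq I_d$ and
\begin{equation}
\label{eq:angles}
\begin{aligned}
\|X-X_0\|_\F^2=2n\tr(I_d-B)&\le2n\tr(I_d-B^2)\\
&=2\|(I_n-XX\T/n)X_0\|_\F^2=n^{-1}\|XX\T-X_0X_0\T\|_\F^2 .
\end{aligned}
\end{equation}

\begin{proposition}
\label{prop:consistency}
With $B=X_0\T\wh X/n$,
\[
\|\wh X-X_0\|_\F=\Ot(1),\qquad B-I_d=\Ot(1/n),\qquad\|\wh\psi-\psi_0\|_\infty=\Ot(\eps).
\]
Moreover, the full gradient $\nabla\cL(\wh\psi)\in\R^p$ is zero w.h.p.
\end{proposition}

\begin{proof}[\bf Proof]
Fix $\kappa$, and work on an event of probability $1-O(n^{-\kappa})$ on which the bounds of Lemma~\ref{lem:noise}(i) hold. The rest of the argument is deterministic, with constants that may depend on $\kappa$.

\step{Step 1. Euclidean bounds in every layer.}
For $\psi\in\Psi$, let $\Theta^{(t)}$ be the $n\times n$ matrix defined by \eqref{eq:model}, diagonal included. Put $D_t(\psi)=\|\Theta^{(t)}-\Theta_0^{(t)}\|_\F$. Since $X$ and $X_0$ are centered,
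\begin{equation}
\label{eq:pythagoras}
D_t(\psi)^2\ge2n\|\alpha^{(t)}-\alpha_0^{(t)}\|_2^2+\|XR^{(t)}X\T-X_0R_0^{(t)}X_0\T\|_\F^2 .
\end{equation}
Expand $\cL_t$ to second order in the $\theta_e$. As $\Theta^{(t)}-\Theta_0^{(t)}$ has rank at most $2d+2$, the linear term $\frac12\langle\Xi^{(t)},\Theta^{(t)}-\Theta_0^{(t)}\rangle_\F$ is at most $C\sqrt nD_t$ in absolute value. The curvature $-\ell''$ lies in $[c,C]$, and the diagonal contributes at most $Cn$ to $D_t^2$. Thus
\begin{equation}
\label{eq:sandwich}
-Cn-CD_t(\psi)^2\le\cL_t(\psi)-\cL_t(\psi_0)\le Cn-cD_t(\psi)^2 .
\end{equation}
Since $\psi_0\in\Psi$, some layer has $\cL_t(\wh\psi)\ge\cL_t(\psi_0)$, and hence $D_t(\wh\psi)\le C\sqrt n$. For this layer and $\Pi=I_n-\wh X\wh X\T/n$, \eqref{eq:pythagoras} gives $c_2\sqrt n\|\Pi X_0\|_\F\le\|\Pi X_0R_0^{(t)}X_0\T\|_\F\le C\sqrt n$. By \eqref{eq:angles}, $\|\wh X-X_0\|_\F\le C$ and $\|B-I_d\|_2\le C/n$.

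Now let $t$ be any layer. Replacing $(\wh\alpha^{(t)},\wh R^{(t)})$ by $(\alpha_0^{(t)},R_0^{(t)})$ gives a point $\psi'\in\Psi$ with $D_t(\psi')\le C\sqrt n$, and leaves the other layers unchanged. So $\cL_t(\wh\psi)\ge\cL_t(\psi')$, and the two sides of \eqref{eq:sandwich} yield $D_t(\wh\psi)\le C\sqrt n$. By \eqref{eq:pythagoras}, $n\|\wh R^{(t)}-R_0^{(t)}\|_\F=\|\wh X(\wh R^{(t)}-R_0^{(t)})\wh X\T\|_\F\le D_t(\wh\psi)+D_t(\psi')$. Therefore, for every $t$,
\begin{equation}
\label{eq:euclid}
\|\wh\alpha^{(t)}-\alpha_0^{(t)}\|_2+\sqrt n\,\|\wh R^{(t)}-R_0^{(t)}\|_\F+\|\wh X-X_0\|_\F\le C .
\end{equation}

\step{Step 2. The score of a badly estimated vertex points toward the truth.}
Fix $t$ and $i$, and define the following vectors in $\R^{1+d}$:
\[
\delta_{ti}=(\wh\alpha_i^{(t)}-\alpha_{0i}^{(t)},\ \wh x_i-x_{0i}),\qquad y_j=(1,\ \wh R^{(t)}\wh x_j),\qquad y_{0j}=(1,\ R_0^{(t)}x_{0j}).
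\]
Then $\wh\theta_{ij}^{(t)}-\theta_{0ij}^{(t)}=y_j\T\delta_{ti}+\zeta_j$, where $\zeta_j=\wh\alpha_j^{(t)}-\alpha_{0j}^{(t)}+x_{0i}\T(\wh R^{(t)}\wh x_j-R_0^{(t)}x_{0j})$. By \eqref{eq:euclid}, $\sum_j\zeta_j^2+\sum_j\|y_j-y_{0j}\|_2^2\le C$. Let $\sigma_{ti}$ be the gradient of $\cL_t$ in $(\alpha_i^{(t)},x_i)$ at $\wh\psi$. The mean value theorem gives numbers $\omega_j\in[c,C]$ with
\[
\sigma_{ti}=\sum_{j\ne i}\big\{\Xi_{ij}^{(t)}-\omega_j(y_j\T\delta_{ti}+\zeta_j)\big\}y_j=n(\eta-J\delta_{ti}),
\]
where $J=n^{-1}\sum_{j\ne i}\omega_jy_jy_j\T$ and
\[
n\eta=\sum_{j\ne i}\Xi_{ij}^{(t)}y_{0j}+\sum_{j\ne i}\Xi_{ij}^{(t)}(y_j-y_{0j})-\sum_{j\ne i}\omega_j\zeta_jy_j .
\]
The $y_j$ are bounded and $n^{-1}\sum_{j=1}^ny_jy_j\T=\diag\{1,(\wh R^{(t)})^2\}$, so $cI\preceq J\preceq CI$. The first sum in $n\eta$ is $O(n\eps)$, and the other two are $O(\sqrt n)$ by Cauchy--Schwarz. Hence $\|\eta\|_2\le C\eps$, and there is a constant $K$ such that
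\begin{equation}
\label{eq:inward}
\delta_{ti}\T\sigma_{ti}<0\qquad\text{whenever }\|\delta_{ti}\|_2>K\eps .
\end{equation}
Moving $\wh\alpha_i^{(t)}$ alone toward $\alpha_{0i}^{(t)}$ stays in $\Psi$, so it cannot increase $\cL$. The first coordinates of $\delta_{ti}$ and $\eta-J\delta_{ti}$ therefore have a nonnegative product. Since $J_{11}\ge c$, this gives
\begin{equation}
\label{eq:alpha}
|\wh\alpha_i^{(t)}-\alpha_{0i}^{(t)}|\le C(\|\wh x_i-x_{0i}\|_2+\eps).
\end{equation}

\step{Step 3. No vertex is badly estimated.}
Suppose that $\mathcal I=\{i:\|\wh x_i-x_{0i}\|_2>K\eps\}$ is not empty. For $\tau\in[0,1]$, obtain $\psi_\tau$ from $\wh\psi$ by replacing $\wh z_i$ with $(1-\tau)\wh z_i+\tau z_{0i}$ for all $i\in\mathcal I$. By \eqref{eq:inward},
\[
\frac{\mathrm d}{\mathrm d\tau}\cL(\psi_\tau)\Big|_{\tau=0}=-\sum_{i\in\mathcal I}\sum_t\delta_{ti}\T\sigma_{ti}>0 .
\]

By the choice of $M$, the inequalities defining $\Psi$ hold at $\psi_0$ with a margin bounded away from zero. It follows that they hold at $\psi_\tau$ with margin at least $c\tau$. For vertices in $\mathcal I$ this is convexity. The coordinates of the other vertices are within $C\eps$ of the truth by \eqref{eq:alpha}, and so are the interaction matrices by \eqref{eq:euclid}.

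The position matrix of $\psi_\tau$ satisfies $\|X_\tau-\wh X\|_\F\le C\tau$ by \eqref{eq:euclid}. So $X_\tau\T\one/n$ and $X_\tau\T X_\tau/n-I_d$ are $O(\tau/\sqrt n)$, and \eqref{eq:normalize} gives $\|\mathscr N(\psi_\tau)-\psi_\tau\|_\infty\le C\tau/\sqrt n$. For large $n$ the margin absorbs this change, so $\mathscr N(\psi_\tau)\in\Psi$ for all $\tau\in[0,1]$. But $\cL(\mathscr N(\psi_\tau))=\cL(\psi_\tau)>\cL(\wh\psi)$ for small $\tau>0$, a contradiction.

Thus $\mathcal I$ is empty, and $\|\wh\psi-\psi_0\|_\infty\le C\eps$ by \eqref{eq:euclid} and \eqref{eq:alpha}. In particular, all the inequalities defining $\Psi$ are strict at $\wh\psi$. The map $\mathscr N$ is continuous at $\wh\psi$ and fixes it, so it sends a neighborhood of $\wh\psi$ in $\R^p$ into $\Psi$. Since $\cL\circ\mathscr N=\cL$, the point $\wh\psi$ is an unconstrained local maximum, and $\nabla\cL(\wh\psi)=0$.
\end{proof}

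\section{Proofs of Theorems~\ref{thm:rate} and~\ref{thm:vertex}}
\label{sec:vertex}

\subsection{Euclidean linearization}

Call a random vector $h\in\R^p$ \emph{nearly linear} if
\[
\|h\|_\infty=\Ot(\eps)\qquad\text{and}\qquad\|h-s\|_\sharp=\Ot(\sqrt m\log n)
\]
for some $s=\sum_e\xi_ek_e$ with deterministic coefficients $k_e\in\R^p$ that satisfy
\begin{equation}
\label{eq:K}
\max_e\|k_e\|_\sharp\le Cn^{-1/2},\qquad\Big\|\sum_ec_ek_e\Big\|_\sharp^2\le C\sum_ec_e^2\quad\text{for all real }(c_e).
\end{equation}
By \eqref{eq:norms}, this property survives a perturbation of $h$ that is $\Ot(1/n)$ in $\|\cdot\|_\infty$. By duality, \eqref{eq:K} gives
\begin{equation}
\label{eq:Kdual}
\max_e|v\T k_e|\le Cn^{-1/2}\|v\|_\flat,\qquad\sum_e(v\T k_e)^2\le C\|v\|_\flat^2\quad\text{for all }v\in\R^p.
\end{equation}
So for deterministic $v$ and $\mathcal F\subset\cE$, Bernstein's inequality \eqref{eq:vector} yields
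\begin{equation}
\label{eq:linearform}
v\T\sum_{e\in\mathcal F}\xi_ek_e=\Ot\big(\|v\|_\flat\sqrt{\log n}\big).
\end{equation}

With $B$ as in Proposition~\ref{prop:consistency}, define
\begin{equation}
\label{eq:chart}
\wh h=\big(\wh\alpha,\ (B\wh R^{(t)}B)_{t\in[m]},\ \wh XB^{-1}\big)-\psi_0,
\end{equation}
and put $\wh h=0$ on the negligible event that $B$ is singular. Since $X_0\T\wh XB^{-1}=nI_d$, we have $\wh h\in\mathbb T$. For fixed $B$, the map $(\alpha,R,X)\mapsto(\alpha,BRB,XB^{-1})$ is a linear bijection that preserves $\cL$. Hence Proposition~\ref{prop:consistency} gives
\begin{equation}
\label{eq:chartfacts}
\nabla\cL(\psi_0+\wh h)=0\ \text{ w.h.p.},\qquad\|\psi_0+\wh h-\wh\psi\|_\infty=\Ot(1/n).
\end{equation}

\begin{lemma}
\label{lem:linear}
Both $\wh h$ and $\wh\psi-\psi_0$ are nearly linear, with $k_e=\Gamma u_e$.
\end{lemma}

\begin{proof}[\bf Proof]
By \eqref{eq:chartfacts} it suffices to treat $\wh h$, and $\|\wh h\|_\infty=\Ot(\eps)$. By \eqref{eq:norms}, $\|u_e\|_\flat\le Cn^{-1/2}$ and $\|\sum_ec_eu_e\|_\flat^2\le C\sum_ec_e^2$, so \eqref{eq:Gamma} gives \eqref{eq:K}. Multiplying the expansion in Lemma~\ref{lem:noise}(iii) by $\Gamma$ gives $\wh h-s=\Gamma(Z\wh h+\gamma)$ w.h.p. Since $\|\wh h\|_\sharp=\Ot(\sqrt m\,n\eps)$,
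\[
\|\wh h-s\|_\sharp\le C\|Z\|_\flat\|\wh h\|_\sharp+C\|\gamma\|_\flat=\Ot(\sqrt m\log n).\qedhere
\]
\end{proof}

\subsection{The score equation of one vertex}

\begin{lemma}
\label{lem:vertex}
Let $h$ be nearly linear, and let $g\in\mathbb V_i$ be deterministic with $\|g\|_\sharp\le1$. Then
\[
g\T\big\{\nabla\cL(\psi_0+h)+Gh^{[i]}\big\}=g\T\nabla\cL(\psi_0)+\Ot(r_n).
\]
\end{lemma}

\begin{proof}[\bf Proof]
Put $v=Zg-\{Gg-(Gg)^{[i]}\}$, so that $v\T h=g\T Zh-g\T G(h-h^{[i]})$. By Lemma~\ref{lem:noise}(iii), it suffices to show that $v\T h=\Ot(r_n)$. Lemma~\ref{lem:noise}(ii) and Proposition~\ref{prop:geometry}(iii) give $\|v\|_\flat=\Ot(\eps)$. Also, $v$ depends only on the edges at $i$, because $Z_eg=0$ for every other edge.

Write $s=s'+s''$ with $s'=\sum_{e\ni i}\xi_ek_e$. This sum has fewer than $mn$ terms, so $\|s'\|_\sharp=\Ot(\sqrt{m\log n})$ by \eqref{eq:K} and \eqref{eq:vector}. Therefore
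\[
|v\T(h-s'')|\le\|v\|_\flat(\|h-s\|_\sharp+\|s'\|_\sharp)=\Ot(r_n).
\]
Finally, $s''$ is independent of $v$. Applying \eqref{eq:linearform} conditionally on $v$ gives $v\T s''=\Ot(\eps\sqrt{\log n})=\Ot(r_n)$.
\end{proof}

\subsection{Completing the proofs}
\label{sub:complete}

\begin{proof}[\bf Proof of Theorems~\ref{thm:rate} and~\ref{thm:vertex}]
The Frobenius bound is part of Proposition~\ref{prop:consistency}. Since $\nabla\cL(\wh\psi)=0$ w.h.p., Lemmas~\ref{lem:linear} and~\ref{lem:vertex} give
\begin{equation}
\label{eq:oracle}
g\T G_i(\wh z_i-z_{0i})=g\T\nabla\cL(\psi_0)+\Ot(r_n\|g\|_\sharp)\qquad\text{for deterministic }g\in\mathbb V_i .
\end{equation}
From here on we use nothing about the estimator except \eqref{eq:oracle}.

On $\mathbb V_i$ we have $\|\Lambda_ny\|_\sharp^2=(1-1/n)\|y\|_2^2$, so $cI\preceq\Sigma_{z_i}\preceq CI$ by Proposition~\ref{prop:geometry}. Given deterministic $\bg_1,\dots,\bg_n$, put $q_i=\Lambda_n\Sigma_{z_i}^{-1}\bg_i\in\mathbb V_i$ and $q=\sum_iq_i\in\R^p$. Then $G_iq_i=\Lambda_n^{-1}\bg_i$ and $\|q_i\|_\sharp\le C\|\bg_i\|_2$. Summing \eqref{eq:oracle} with $g=q_i$ gives
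\begin{equation}
\label{eq:expansion}
\sum_i\bg_i\T\Lambda_n^{-1}(\wh z_i-z_{0i})=q\T\nabla\cL(\psi_0)+\Ot\Big(r_n\sum_i\|\bg_i\|_2\Big),\qquad\|q\|_\sharp^2\le C\sum_i\|\bg_i\|_2^2 .
\end{equation}
For any deterministic $q\in\R^p$, the coefficients of $q\T\nabla\cL(\psi_0)=\sum_e\xi_e\,u_e\T q$ are $O(n^{-1/2}\|q\|_\sharp)$, and their squares sum to $O(\|q\|_\sharp^2)$. Bernstein's inequality and Lyapunov's central limit theorem therefore give
\begin{equation}
\label{eq:clt}
q\T\nabla\cL(\psi_0)=\Ot\big(\|q\|_\sharp\sqrt{\log n}\big),\qquad\frac{q\T\nabla\cL(\psi_0)}{(q\T Gq)^{1/2}}\tod\mathrm N(0,1)\ \text{ if }q\T Gq\ge c\|q\|_\sharp^2>0 .
\end{equation}

Let one $\bg_i$ select a coordinate of $x_i$, and let the others vanish. Then \eqref{eq:expansion}, \eqref{eq:clt} and a union bound prove the two-to-infinity bound in Theorem~\ref{thm:rate}.

Under the hypotheses of Theorem~\ref{thm:vertex}(i), $\|q\|_\sharp\le\sum_i\|q_i\|_\sharp=O(1)$. By Proposition~\ref{prop:geometry}(iii),
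\[
q\T Gq=\sum_iq_i\T Gq_i+\sum_iq_i\T G(q-q^{[i]})=\sum_i\bg_i\T\Sigma_{z_i}^{-1}\bg_i+O(n^{-1/2}).
\]
The last sum is bounded away from zero, so \eqref{eq:expansion} and \eqref{eq:clt} prove part (i).

For part (ii), write
\[
\langle F,\wh X\wh X\T-X_0X_0\T\rangle_\F=2\sum_iF_i\T X_0(\wh x_i-x_{0i})+\sum_{i,j}F_{ij}(\wh x_i-x_{0i})\T(\wh x_j-x_{0j}).
\]
The last sum is $\Ot\{(\log n)/(mn)\}$, which is negligible after multiplication by $\sqrt{mn}$. Apply part (i) with $\bg_i=(0_m,2X_0\T F_i)$. These vectors satisfy $\sum_i\|\bg_i\|_2^2=4$ and $\sum_i\|\bg_i\|_2\le2C_1\sum_{i,j}|F_{ij}|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:R}}
\label{sec:R}

\begin{proof}[\bf Proof]
Here $k_e=\Gamma u_e$ and $s=\sum_e\xi_ek_e$, so that $\E ss\T=\Gamma G\Gamma=\Gamma$. By \eqref{eq:norms} and \eqref{eq:K}, $\|k_e\|_\infty\le C/n$. Applying \eqref{eq:linearform} to the coordinate vectors gives $\|s\|_\infty=\Ot(\eps)$.

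For $\lambda\in\R^{d'}$, put $g=n\Gamma\mathscr P\T\lambda\in\mathbb T$. By \eqref{eq:Gamma}, $g\T Gh=n\lambda\T\mathscr Ph$ for all $h\in\mathbb T$. The interaction coordinates are unrestricted in $\mathbb T$ and have weight $\binom n2$ in $\|\cdot\|_\sharp^2$. So Proposition~\ref{prop:geometry} gives
\[
\lambda\T\Upsilon\lambda=g\T Gg=\sup_{0\ne h\in\mathbb T}\frac{(n\lambda\T\mathscr Ph)^2}{h\T Gh}\asymp\|\mathscr P\T\lambda\|_2^2=\lambda\T\Big(\sum_{t\in\mathcal T}\mathbf C_t\mathbf C_t\T\Big)\lambda .
\]
This proves the assertion about the eigenvalues. From now on take $\lambda=\Upsilon^{-1/2}\lambda_0$ for a fixed unit vector $\lambda_0$. Then $g\T Gg=1$ and $\|g\|_\sharp\le C$.

\step{Step 1. A scalar second-order expansion.}
The derivative at $\psi_0$, in the direction $g$, of the Hessian of $\psi\mapsto\ell(\theta_e(\psi);A_e)$ is
\[
Q_e=\ell_e'''(u_e\T g)u_eu_e\T+\ell_e''\big\{(u_e\T g)H_e+H_egu_e\T+u_eg\T H_e\big\}+\xi_e\nabla^3\theta_e[g].
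\]
Put $Q=\sum_eQ_e$, $\phi_e(v)=g\T Z_ev+\frac12v\T Q_ev$ and $\Phi=\sum_e\phi_e$. For all $v,v'\in\R^p$,
\begin{equation}
\label{eq:Q}
|v\T Q_ev'|\le C(1+|\xi_e|)|g|_e|v|_e|v'|_e,\qquad\text{and hence}\qquad\|Qv\|_\flat\le C\chi\|v\|_\infty,
\end{equation}
where $\chi^2=\sum_e(1+|\xi_e|)^2|g|_e^2$. Every fixed moment of $\chi$ is $O(1)$ by Minkowski's inequality.

Under Assumption~\ref{ass:fourth}, the Taylor expansion in Lemma~\ref{lem:noise}(iii) can be taken one order further. In the direction $g$, its remainder is $\Ot(\eps^3\sqrt m\,n)=\Ot(r_n)$ by \eqref{eq:CS}. So the equation $g\T\nabla\cL(\psi_0+\wh h)=0$ becomes $g\T G\wh h=g\T\nabla\cL(\psi_0)+\Phi(\wh h)+\Ot(r_n)$. By \eqref{eq:Q} and Lemmas~\ref{lem:noise}(ii) and~\ref{lem:linear},
\[
\Phi(\wh h)-\Phi(s)=\big\{Zg+\tfrac12Q(\wh h+s)\big\}\T(\wh h-s)=O_p(\eps\sqrt m\log n)=O_p(r_n).
\]
Consequently
\begin{equation}
\label{eq:second}
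n\lambda\T\mathscr P\wh h=g\T\nabla\cL(\psi_0)+\Phi(s)+o_p(1).
\end{equation}

\step{Step 2. The variance of $\Phi(s)$.}
For an edge $f$, let $\xi_f'$ and $\phi_f'$ be computed from an independent copy of $A_f$. Put $\delta_f=\xi_f'-\xi_f$ and $Y=1+\max_f(|\xi_f|+|\xi_f'|)$. Every fixed $L^q$ norm of $Y$ is $O(\log n)$. Those of $\|Z\|_\flat$ and $\nu:=\|s\|_\infty+Y/n$ are $O(\eps)$, because both variables are $\Ot(\eps)$ and never exceed $n^CY$. Resampling $A_f$ changes $\Phi(s)$ by
\[
\delta_f(Zg+Qs)\T k_f+\tfrac12\delta_f^2\,k_f\T Qk_f+(\phi_f'-\phi_f)(s+\delta_fk_f).
\]
We bound the expected sum over $f$ of the square of each of these three terms.
\begin{itemize}
\item By \eqref{eq:Kdual} and \eqref{eq:Q}, the first contributes at most $C\,\E\{Y^2(\|Z\|_\flat+\chi\nu)^2\}=O(\eps^2\log^2n)$.
\item By \eqref{eq:Q}, $|k_f\T Qk_f|\le C\chi\|k_f\|_\infty\|k_f\|_\sharp\le C\chi n^{-3/2}$. Since $\E(\delta_f^4\chi^2)\le C$ and $|\cE|\le mn^2$, the second contributes $O(m/n)$.
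\item The third is at most $CY|g|_f(\nu+\nu^2)$ in absolute value, so it contributes $O(\eps^2\log^2n)$.
\end{itemize}
The Efron--Stein inequality (Lemma~\ref{lem:ES}) gives $\var\{\Phi(s)\}=O(r_n^2)\to0$.

\step{Step 3. The mean of $\Phi(s)$.}
Independence and centering give
\begin{align*}
\E(g\T Z_es)&=g\T\E(\xi_eZ_e)k_e=\E(\xi_e\ell_e'')(u_e\T g)\,u_e\T\Gamma u_e+w_e\,g\T H_e\Gamma u_e,\\
\E(s\T Q_es)&=\tr(\Gamma\,\E Q_e)+\E\{(\xi_e^2-w_e)k_e\T Q_ek_e\}.
\end{align*}
The last expectation is $O(n^{-2}|g|_e)$ by \eqref{eq:Q}, and its sum over $e$ is $O(\sqrt m/n)$. Moreover,
\[
\tfrac12\tr(\Gamma\,\E Q_e)=\tfrac12(u_e\T g)\big\{(\E\ell_e''')\,u_e\T\Gamma u_e-w_e\tr(H_e\Gamma)\big\}-w_e\,g\T H_e\Gamma u_e .
\]
The terms $w_e\,g\T H_e\Gamma u_e$ cancel, leaving
\begin{equation}
\label{eq:mean}
\E\Phi(s)=\sum_e\beta_e\,u_e\T g+o(1)=n\lambda\T\mathscr P\Gamma\sum_e\beta_eu_e+o(1).
\end{equation}

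\step{Step 4. Returning to the normalized parameters.}
Write $\wh h=(a,S,V)$. Proposition~\ref{prop:consistency} gives $\|V\|_\F=\Ot(1)$ and $S^{(t)}=\Ot(\eps)$. Taking the Gram matrix of $X_0+V=\wh XB^{-1}$ gives
\[
B^{-1}=(I_d+V\T V/n)^{1/2}=I_d+V\T V/(2n)+\Ot(n^{-2}).
\]
Since $\wh R^{(t)}=B^{-1}(R_0^{(t)}+S^{(t)})B^{-1}$ by \eqref{eq:chart},
\begin{equation}
\label{eq:back}
n(\wh R^{(t)}-R_0^{(t)})=nS^{(t)}+\tfrac12\big(V\T VR_0^{(t)}+R_0^{(t)}V\T V\big)+o_p(1).
\end{equation}

Let $V_s$ be the position block of $s$. Then $\E V_s\T V_s=T$, and $\|V-V_s\|_\F=\Ot(n^{-1/2}\log n)$ by Lemma~\ref{lem:linear}. Column $j$ of $V_s$ equals $K_j\xi$, where $\xi=(\xi_e)_{e\in\cE}$ and $K_j$ is a deterministic $n\times|\cE|$ matrix. By \eqref{eq:K}, $\|K_j\|_2\le Cn^{-1/2}$. The $\xi_e$ are independent and centered with bounded fourth moments, and $K_j\T K_l$ has rank at most $n$. Hence
\[
\var(\xi\T K_j\T K_l\xi)\le C\|K_j\T K_l\|_\F^2\le C/n,
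\]
and $V\T V=T+o_p(1)$. Combining this with \eqref{eq:second}, Step 2, \eqref{eq:mean} and \eqref{eq:back}, we obtain
\[
\lambda_0\T\Upsilon^{-1/2}\sum_{t\in\mathcal T}\mathbf C_t\big\{n\vech(\wh R^{(t)}-R_0^{(t)})-b_n^{(t)}\big\}=g\T\nabla\cL(\psi_0)+o_p(1).
\]
The right side converges in law to $\mathrm N(0,1)$ by \eqref{eq:clt}. The Cram\'er--Wold device finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:onestep}}
\label{sec:onestep}

\begin{proof}[\bf Proof]
Rotating a single-layer fit does not change $\wt\psi$, and rotating $\wt X$ rotates $\wh X^{\rm OS}$ in the same way. We may therefore take $X_0\T\wt X$ and every $X_0\T\wt X^{(t)}$ to be symmetric and positive semidefinite; this defines $W$. By Section~\ref{sub:complete}, it suffices to prove \eqref{eq:oracle} for the one-step estimator.

\step{Step 1. The preliminary estimator is nearly linear.}
Apply Proposition~\ref{prop:consistency} and Lemma~\ref{lem:linear} with $m=1$ to each layer. Uniformly in $t$, the error $h_t$ of the $t$th fit is nearly linear in the single-layer model, and $\|\wt X^{(t)}-X_0\|_\F=\Ot(1)$. Among the matrices $XX\T$ with $X\T X=nI_d$, the matrix $\wt X\wt X\T$ is nearest to $\overline P$ in Frobenius norm. Hence
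\[
\|\wt X\wt X\T-X_0X_0\T\|_\F\le2\|\overline P-X_0X_0\T\|_\F=\Ot(\sqrt n).
\]
By \eqref{eq:angles}, $\|\wt X-X_0\|_\F=\Ot(1)$, and both $X_0\T\wt X/n$ and $X_0\T\wt X^{(t)}/n$ equal $I_d+\Ot(1/n)$. Expanding $(\wt X^{(t)}-X_0)\T(\wt X-X_0)=\Ot(1)$ now shows that $N_t=I_d+\Ot(1/n)$.

The eigenvector equation for $\overline P$ reads $\wt X\sum_tN_t\T N_t=\sum_t\wt X^{(t)}N_t$. So, up to $\Ot(1/n)$ in every entry, $\wt X=m^{-1}\sum_t\wt X^{(t)}$ and $\wt R^{(t)}=\overline R^{(t)}$. Up to the same error, $\wt h:=\wt\psi-\psi_0$ equals $\mathscr A(h_1,\dots,h_m)$, where the linear map $\mathscr A$ concatenates the degree and interaction blocks and averages the position blocks. By convexity,
\[
\|\mathscr A(v_1,\dots,v_m)\|_\sharp^2\le\sum_t\|v_t\|_\sharp^2,\qquad\|\mathscr A(v_1,\dots,v_m)\|_\infty\le\max_t\|v_t\|_\infty,
\]
with single-layer norms on the right. The first inequality, applied to the linear parts of the $h_t$, verifies \eqref{eq:K}. Applied to their remainders, it gives the bound $\Ot(\sqrt m\log n)$. Thus $\wt h$ is nearly linear.

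\step{Step 2. The Newton step.}
Since $\theta_e$ is affine in $z_i$, the $z_i$-Hessian of the term of edge $e$ is $\ell''(\theta_e;A_e)\nabla_{z_i}\theta_e(\nabla_{z_i}\theta_e)\T$. Near $\psi_0$ this is Lipschitz in $\|\cdot\|_\infty$ with a deterministic constant. Therefore, w.h.p.,
\[
\|\wt G_i-G_i\|_\flat\le\|Z\|_\flat+C\|\wt h\|_\infty=\Ot(\eps).
\]
Let $y=\nabla_{z_i}\cL(\wt\psi)$. Lemma~\ref{lem:vertex} and \eqref{eq:clt}, applied to the $m+d$ normalized coordinate vectors of $\mathbb V_i$, give $\|y+G_i\wt h^{[i]}\|_\flat=\Ot(\sqrt{m\log n})$. Since $\|\wt h^{[i]}\|_\sharp\le C\sqrt{mn}\|\wt h\|_\infty$, the same bound holds for $\|y\|_\flat$. By Proposition~\ref{prop:geometry}(ii), it then holds for $\|\wt G_i^{-1}y\|_\sharp$. For deterministic $g\in\mathbb V_i$ with $\|g\|_\sharp\le1$, Lemma~\ref{lem:vertex} now gives
\[
g\T G_i(z_i^+-z_{0i})=g\T(y+G_i\wt h^{[i]})+g\T(G_i-\wt G_i)\wt G_i^{-1}y=g\T\nabla\cL(\psi_0)+\Ot(r_n).
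\]
So \eqref{eq:oracle}, and hence \eqref{eq:expansion}, holds for $(z_i^+)_i$.

\step{Step 3. Centering.}
The subtracted vector is $\bar x=n^{-1}\sum_j(x_j^+-x_{0j})$. In \eqref{eq:expansion}, let every $\bg_j$ be $1/n$ times the vector that selects a given coordinate of $x_j$. Then $\|q\|_\sharp\le Cn^{-1/2}$, and \eqref{eq:clt} gives $\sqrt{mn}\,\bar x=\Ot(\eps+r_n)=\Ot(r_n)$. Centering thus moves each $z_i^+$ by $\Ot(r_n)$ in $\|\cdot\|_\sharp$, and \eqref{eq:oracle} is preserved.
\end{proof}

\section{Technical lemmas}
\label{sec:technical}

\begin{lemma}[Matrix Bernstein inequality; {\citealp[Theorem 6.2]{tropp2012}}]
\label{lem:Bernstein}
Let $Y_k$ be independent, centered, symmetric $N\times N$ random matrices. Suppose that $\E(\pm Y_k)^q\preceq\frac12q!\,b^{q-2}V_k$ for both signs and all integers $q\ge2$, with deterministic $V_k\succeq0$. Put $v=\|\sum_kV_k\|_2$. Then, for $\tau>0$,
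\[
\mathbb P\Big(\Big\|\sum_kY_k\Big\|_2\ge\tau\Big)\le2N\exp\Big(-\frac{\tau^2}{2v+2b\tau}\Big).
\]
\end{lemma}

Let $y_e$ be deterministic vectors in a Euclidean space of dimension at most $p$. Apply the lemma to the matrices $\xi_e\big(\begin{smallmatrix}0&y_e\\y_e\T&0\end{smallmatrix}\big)$. Since $\E|\xi_e|^q\le2q!\,\sigma^q$, we may take $V_e=4\sigma^2\|y_e\|^2I$ and $b=\sigma\max_e\|y_e\|$. This gives
\begin{equation}
\label{eq:vector}
\Big\|\sum_e\xi_ey_e\Big\|=\Ot\Big\{\Big(\log n\sum_e\|y_e\|^2\Big)^{1/2}+\log n\,\max_e\|y_e\|\Big\}.
\end{equation}

\begin{lemma}[{\citealp[Corollary 3.12 and Remark 3.13]{bandeira2016}}]
\label{lem:BvH}
Let $Y$ be a symmetric $n\times n$ random matrix. Suppose that its entries on and above the diagonal are independent and centered, with variances at most $v$ and absolute values at most $b$. For a universal constant $C$ and all $\tau\ge0$,
\[
\mathbb P\big(\|Y\|_2\ge C\sqrt{nv}+\tau\big)\le n\exp\{-\tau^2/(Cb^2)\}.
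\]
\end{lemma}

\begin{lemma}[Efron--Stein inequality; {\citealp[Theorem 3.1]{boucheron2013}}]
\label{lem:ES}
Let $F$ be a square-integrable function of finitely many independent random variables. Let $F^{(k)}$ be its value when the $k$th variable is replaced by an independent copy. Then $\var(F)\le\frac12\sum_k\E(F-F^{(k)})^2$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem[Abbe et~al.(2020)]{abbe2020}
E.~Abbe, J.~Fan, K.~Wang, and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics}, 48:1452--1474, 2020.

\bibitem[Absil et~al.(2008)]{absil2008}
P.-A. Absil, R.~Mahony, and R.~Sepulchre. \emph{Optimization Algorithms on Matrix Manifolds}. Princeton University Press, 2008.

\bibitem[Bandeira and van Handel(2016)]{bandeira2016}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44:2479--2506, 2016.

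\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2021)]{chen2021}
M.~Chen, I.~Fern\'andez-Val, and M.~Weidner. Nonlinear factor models for network and panel data. \emph{Journal of Econometrics}, 220:296--324, 2021.

\bibitem[Chen and Li(2022)]{chenli2022}
Y.~Chen and X.~Li. A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272, 2022.

\bibitem[Cox and Snell(1968)]{cox1968}
D.~R. Cox and E.~J. Snell. A general definition of residuals. \emph{Journal of the Royal Statistical Society, Series B}, 30:248--275, 1968.

\bibitem[Fern\'andez-Val and Weidner(2016)]{fernandez2016}
I.~Fern\'andez-Val and M.~Weidner. Individual and time effects in nonlinear panel models with large $N$, $T$. \emph{Journal of Econometrics}, 192:291--312, 2016.

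\bibitem[Hoff et~al.(2002)]{hoff2002}
P.~D. Hoff, A.~E. Raftery, and M.~S. Handcock. Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association}, 97:1090--1098, 2002.

\bibitem[Huang and Gu(2026)]{huanggu2026}
C.~Huang and Y.~Gu. From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740, 2026.

\bibitem[Kinderlehrer and Stampacchia(1980)]{kinderlehrer1980}
D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.

\bibitem[Li et~al.(2023)]{li2023}
J.~Li, S.~Wu, C.~Cui, G.~Xu, and J.~Zhu. Statistical inference on latent space models for network data. arXiv:2312.06605, 2023.

\bibitem[Liu et~al.(2026)]{liu2026}
Z.~Liu, G.~Xu, and H.~Zhang. Unfolding and fusion: Debiased inference for generalized multilayer latent space models. arXiv:2602.19129, 2026.

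\bibitem[Ma et~al.(2020)]{ma2020}
Z.~Ma, Z.~Ma, and H.~Yuan. Universal latent space model fitting for large networks with edge covariates. \emph{Journal of Machine Learning Research}, 21(4):1--67, 2020.

\bibitem[Tian et~al.(2026)]{tian2026}
Y.~Tian, J.~Sun, and Y.~He. Bridging theory and practice: Statistical inference for latent space models of networks. arXiv:2605.08677, 2026.

\bibitem[Tropp(2012)]{tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Wang(2022)]{wang2022}
F.~Wang. Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. \emph{Journal of Econometrics}, 229:180--200, 2022.

\bibitem[Xie and Huang(2026)]{xie2026}
F.~Xie and H.-H. Huang. Subspace inference for multilayer latent space networks: Intrinsic geometry and one-step estimator. arXiv:2611.26985, 2026.

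\bibitem[Zhang et~al.(2020)]{zhang2020}
X.~Zhang, S.~Xue, and J.~Zhu. A flexible latent space model for multilayer networks. In \emph{Proceedings of the 37th International Conference on Machine Learning}, pages 11288--11297, 2020.

\end{thebibliography}
\end{document}
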